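\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,cite}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\wild}{{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\mathit{in}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Minimal Windows of Episodes as a Difference of Two Coverages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An episode can be tested for significance by comparing the lengths of its
minimal windows with those predicted by the independence model. Tatti showed
how to compute the predicted distribution exactly for general episodes. Both
the original proof and its later version construct several finite state
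machines, the last of which follows two sub-windows simultaneously.

In this paper we give a simpler proof. We pad the episode with a wildcard,
once at the front and once at the back. A sequence is a minimal window
precisely when it covers the episode but neither padded copy. The probability
of a minimal window is therefore a difference of two coverage probabilities,
and a single recurrence gives both.

The proof consists of two short propositions that follow directly from the
definition of coverage. It allows arbitrary partial orders and repeated labels,
and it retains the original bound on the number of arithmetic operations. The
same two propositions also handle Markov chains and overlapping windows.
\end{abstract}

\section{Introduction}

Episodes are patterns consisting of partially ordered events, and their minimal
windows are the stretches of a sequence that contain the pattern and cannot be
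shortened at either end~\cite{mannila97}. If the minimal windows in the data are
unusually short, then the events of the episode are probably related. To judge
what is unusual we need the distribution of the window length in a random
sequence.

The main result of Tatti~\cite[Section~IV]{tatti09} is that, for independent
symbols, this distribution can be computed exactly for any downward closed
collection of episodes. Lengths up to $K$ take $O(KE)$ arithmetic operations,
where $E$ is the number of edges in two machines derived from the collection.

The difficulty is that minimality concerns three dependent events. The window
must cover the episode, it must fail to do so without its first symbol, and it
must fail to do so without its last symbol. In~\cite{tatti09} these events are
combined by inclusion--exclusion. This leaves the probability that \emph{both}
shortened windows cover the episode, and a special machine is built for that
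term. The later treatment~\cite{tatti14} replaces it with the join of two
modified machines.

Our observation is that the event that \emph{at least one} shortened window
covers the episode should not be split at all. It is itself a coverage event,
for a family of two episodes. Families have to be handled in any case, because
of repeated labels, so minimality needs no construction of its own.

\begin{example}
\label{ex:intro}
Write $ab$ for the serial episode $a \to b$, and let $\wild$ match any symbol.
The sequences $acb$, $cab$, and $abc$ all cover $ab$. The second has a spare
symbol at the front, so it covers $\wild ab$. The third has one at the back, so
it covers $ab\wild$. The first covers neither, and it is the only minimal window
of the three. In general, we obtain the probability of a minimal window by
taking the probability of covering $ab$ and subtracting the probability of
covering a member of $\set{\wild ab, ab\wild}$.
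\end{example}

The paper is organized as follows. Section~\ref{sec:prel} fixes the notation.
In Section~\ref{sec:window} we reduce minimal windows to coverage, and in
Section~\ref{sec:compute} we compute the coverage, which proves the main result.
Section~\ref{sec:ext} gives two extensions. We compare our proof with earlier
work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}.

\section{Preliminaries and Notation}
\label{sec:prel}

We use the definitions of~\cite{tatti09}, extended with wildcards and families.

Fix a finite alphabet $\Sigma$. For a sequence $s = s_1 \cdots s_k$ over
$\Sigma$ we write $s[i, j] = s_i \cdots s_j$ for a \emph{sub-window}, which is
empty if $j < i$. The sequence $s$ followed by a symbol $a$ is written $sa$.

An \emph{episode} is a finite directed acyclic graph in which each node is
labeled with a symbol or with the \emph{wildcard} $\wild \notin \Sigma$.
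Episodes without wildcards are called \emph{ordinary}. We identify isomorphic
episodes and denote the empty episode by $\eps$. A node \emph{matches} a symbol
$a$ if its label is $a$ or $\wild$. An \emph{embedding} of $G$ in $s$ is an
injective map $f$ from nodes to positions such that each node $v$ matches
$s_{f(v)}$ and $f(u) < f(v)$ for each edge $(u, v)$. If there is an embedding,
then $s$ \emph{covers} $G$.

A \emph{family} is a finite set of episodes. A sequence covers a family $X$ if
it covers at least one member. We set $c(s; X) = 1$ in that case and
$c(s; X) = 0$ otherwise.

A \emph{sink} is a node without outgoing edges, and $G - v$ is $G$ with the node
$v$ deleted. A \emph{prefix} of $G$ is an episode obtained by deleting a sink
zero or more times. Let $\min X$ consist of those members of $X$ that have no
proper prefix in $X$. A sequence covering an episode covers all of its prefixes,
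so $X$ and $\min X$ are covered by the same sequences. We use $\min$ only to
save computation.

\section{Minimal Windows as Coverage}
\label{sec:window}

A sequence $s$ is a \emph{minimal window} of $G$ if $s$ covers $G$ and no proper
sub-window of $s$ does. We denote the indicator of this event by $m(s; G)$.

Let $\wild G$ be the episode $G$ with a new wildcard node that has an edge
\emph{to} every old node. Let $G\wild$ be $G$ with a new wildcard node that has
an edge \emph{from} every old node. The \emph{padding} of $G$ is the family
\[
	G^\circ = \set{\wild G,\ G\wild}.
\]

\begin{proposition}
\label{prop:pad}
Let $G$ be an episode and let $s$ have length $k \geq 1$. Then $s$ covers
$\wild G$ if and only if $s[2, k]$ covers $G$, and $s$ covers $G\wild$ if and
only if $s[1, k - 1]$ covers $G$. Consequently,
\begin{equation}
\label{eq:pad}
	m(s; G) = c(s; \set{G}) - c(s; G^\circ).
\end{equation}
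\end{proposition}

\begin{IEEEproof}
An embedding of $\wild G$ in $s$ places the nodes of $G$ after the new node, and
hence within $s[2, k]$. Conversely, an embedding of $G$ within $s[2, k]$ extends
to $\wild G$ by placing the new node at position $1$. The case of $G\wild$ is
symmetric.

Every proper sub-window of $s$ lies within $s[2, k]$ or $s[1, k - 1]$. Thus $s$
covers $G^\circ$ exactly when it covers $G$ without being a minimal window.
This is Eq.~\ref{eq:pad}.
\end{IEEEproof}

\section{Computing the Coverage from Independence Model}
\label{sec:compute}

In the independence model the symbols are drawn independently, with $a$ having
probability $p(a)$. For a random sequence of length $k$, let $C_k(X)$ be the
probability of covering $X$, and let $w_k(G)$ be the probability of being a
minimal window of $G$. Given a maximal length $K$, the distribution that we
seek is
\[
	p_G(k) = \frac{w_k(G)}{w_1(G) + \cdots + w_K(G)}, \qquad 1 \leq k \leq K,
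\]
which is defined whenever the denominator is positive.

\subsection{Removing the Last Symbol}

If a sequence ends in $a$, then what remains to be covered by the earlier
symbols is the family
\[
\begin{split}
	X/a = \min\bigl(X \cup \{ H - v \mid {} & H \in X,\ v \text{ is a sink of } H \\
	& \text{that matches } a \}\bigr).
\end{split}
\]

\begin{proposition}
\label{prop:last}
A sequence $sa$ covers $X$ if and only if $s$ covers $X/a$.
\end{proposition}

\begin{IEEEproof}
We may ignore $\min$, as it does not affect coverage. Take an embedding of
$H \in X$ in $sa$. If it avoids the last position, then $s$ covers $H$.
Otherwise the node $v$ placed there matches $a$, and $v$ is a sink because there
is no later position. The other nodes give an embedding of $H - v$ in $s$.

Conversely, if $s$ covers $H \in X$, then so does $sa$. If $s$ covers $H - v$,
where $v$ is a sink of $H$ matching $a$, then placing $v$ at the last position
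gives an embedding of $H$ in $sa$.
\end{IEEEproof}

\subsection{Computing the Distribution}

We can now prove the main result. Call a family \emph{reachable} from $X$ if it
is obtained from $X$ by zero or more steps of the form $Y \mapsto Y/a$.

\begin{theorem}
\label{thm:main}
For every episode $G$ and every $k \geq 1$,
\begin{equation}
\label{eq:main}
	w_k(G) = C_k(\set{G}) - C_k(G^\circ).
\end{equation}
For every family $X$, the value $C_0(X)$ is $1$ if $\eps \in X$ and $0$
otherwise, and for $k \geq 1$
\begin{equation}
\label{eq:rec}
	C_k(X) = \sum_{a \in \Sigma} p(a)\, C_{k - 1}(X/a).
\end{equation}
Only finitely many families are reachable from $X$.
\end{theorem}

\begin{IEEEproof}
Taking expectations in Eq.~\ref{eq:pad} gives Eq.~\ref{eq:main}. The empty
sequence covers only $\eps$, which gives $C_0$. Conditioning on the last symbol
and applying Proposition~\ref{prop:last} gives Eq.~\ref{eq:rec}. Finally, a
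reachable family consists of prefixes of members of $X$, and there are finitely
many of these.
\end{IEEEproof}

This proves that Algorithm~\ref{alg:windows} is correct. The algorithm has no
use for the \emph{co-coverage} of~\cite{tatti09}, the probability that both
$s[1, k - 1]$ and $s[2, k]$ cover $G$. If that value is wanted, then by
Proposition~\ref{prop:pad} and inclusion--exclusion it equals
$2C_{k - 1}(\set{G}) - C_k(G^\circ)$.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE $\mathcal{R} \leftarrow$ all families reachable from $\set{G}$ or $G^\circ$ for some non-empty $G \in \mathcal{G}$.
\STATE For $X \in \mathcal{R}$, set $C_0(X)$ to $1$ if $\eps \in X$ and to $0$ if not.
\FOR{$k = 1, \ldots, K$}
	\STATE Compute $C_k(X)$ for $X \in \mathcal{R}$ by Eq.~\ref{eq:rec}.
	\STATE Compute $w_k(G)$ for non-empty $G \in \mathcal{G}$ by Eq.~\ref{eq:main}.
\ENDFOR
\STATE Normalize $w_1(G), \ldots, w_K(G)$ to obtain each $p_G$.
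\end{algorithmic}
\caption{\textsc{Windows}, computing the length distributions for a finite
collection of episodes $\mathcal{G}$.}
\label{alg:windows}
\end{algorithm}

\begin{example}
We continue Example~\ref{ex:intro} with $\Sigma = \set{a, b, c}$ and the
probabilities $p(a) = 1/2$, $p(b) = p(c) = 1/4$ used in~\cite{tatti09}.
Table~\ref{tab:toy} shows the whole computation for $K = 4$. Subtracting the
second row from the first gives $w_1(ab) = 0$ and $w_k(ab) = 2/4^k$ for
$k = 2, 3, 4$. This is indeed the probability of $ac \cdots cb$, the only
minimal window of length $k$.
\end{example}

\begin{table}[htb]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{rl ccc rrrrr}
\toprule
& & \multicolumn{3}{c}{Row of} & \multicolumn{5}{c}{$4^k C_k(X)$ for $k =$} \\
\cmidrule(lr){3-5}\cmidrule(lr){6-10}
Row & $X$ & $X/a$ & $X/b$ & $X/c$ & 0 & 1 & 2 & 3 & 4 \\
\midrule
1 & $\set{ab}$                & 1 & 3 & 1 & 0 & 0 & 2  & 18 & 110 \\
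2 & $\set{\wild ab, ab\wild}$ & 4 & 5 & 4 & 0 & 0 & 0  & 16 & 108 \\
3 & $\set{a}$                 & 8 & 3 & 3 & 0 & 2 & 12 & 56 & 240 \\
4 & $\set{ab, \wild ab}$      & 4 & 6 & 4 & 0 & 0 & 2  & 18 & 110 \\
5 & $\set{ab, \wild a}$       & 7 & 6 & 5 & 0 & 0 & 10 & 54 & 238 \\
6 & $\set{a, \wild a}$        & 8 & 6 & 6 & 0 & 2 & 12 & 56 & 240 \\
7 & $\set{ab, \wild}$         & 8 & 8 & 8 & 0 & 4 & 16 & 64 & 256 \\
8 & $\set{\eps}$              & 8 & 8 & 8 & 1 & 4 & 16 & 64 & 256 \\
\bottomrule
\end{tabular}
\caption{The reachable families for $G = ab$ and their coverage.}
\label{tab:toy}
\end{table}

\subsection{Counting the Operations}
\label{sec:cost}

We next check that the simplification costs nothing in efficiency. As
in~\cite{tatti09}, we count the arithmetic operations on probabilities.

Let $\inc(X) \subseteq \Sigma$ be the set of symbols that label a sink of some
member of $X$. All symbols $a \notin \inc(X)$ give the same family $X/a$, so we
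merge their terms in Eq.~\ref{eq:rec} into a single term of weight
$1 - \sum_{a \in \inc(X)} p(a)$. Computing $C_k(X)$ then takes
$O(1 + \abs{\inc(X)})$ operations.

To state the original bound we recall the sizes of the machines
in~\cite{tatti09}, using only their definitions. Let $\mathcal{G}$ be a finite
collection of ordinary episodes that is downward closed, that is, closed under
taking subgraphs. For ordinary families, $V/a$ is denoted there by
$\mathit{par}(V; a)$.
\begin{itemize}
\item The states of the machine $\mathit{sm}$ are the families $V$ reachable
from $\set{G}$ for $G \in \mathcal{G}$. The state $V$ has $\abs{\inc(V)}$
incoming edges.
\item For each non-empty $G \in \mathcal{G}$, the machine $\mathit{co}$ has a
state for $G$ itself, with at least $\abs{\inc(\set{G})}$ incoming edges. It
also has the \emph{pair states} $(\set{G}, \set{G}/a)$ for $a \in \Sigma$, and
its pair states are closed under $(V, W) \mapsto (V/a, W/a)$. The state $(V, W)$
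has at least $\abs{\inc(V) \cup \inc(W)}$ incoming edges.
\end{itemize}
In both machines every state but the initial one has an incoming edge. Let $E$
be their total number of edges.

\begin{proposition}
\label{prop:cost}
Algorithm~\ref{alg:windows} uses $O(KE)$ arithmetic operations.
\end{proposition}

\begin{IEEEproof}
It suffices to assign to each $X \in \mathcal{R}$ its own state with at least
$\abs{\inc(X)}$ incoming edges. The families reachable from $\set{G}$, including
$\set{\eps}$, are states of $\mathit{sm}$. To $G^\circ$ we assign the state for
$G$ in $\mathit{co}$, noting that $\inc(G^\circ) = \inc(\set{G})$.

Write $\wild W = \set{\wild H \mid H \in W}$. We claim that every remaining
family is $V \cup \wild W$ for a pair state $(V, W)$. This will finish the
proof, as $\inc(V \cup \wild W) = \inc(V) \cup \inc(W)$.

The prefixes of $\wild H$ are $\eps$ and the episodes $\wild H'$ with $H'$ a
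prefix of $H$. So for ordinary families $A$ and $B$ with $\eps \notin A$ we have
$\min(A \cup \wild B) = \min A \cup \wild \min B$. The only sink of $G\wild$ is
its wildcard, and deleting it leaves the proper prefix $G$. Hence
\[
	G^\circ/a = \set{G} \cup \wild(\set{G}/a).
\]
Next consider $(V \cup \wild W)/a$. If $\eps$ belongs to $V/a$ or to $W$, this
family is $\set{\eps}$. Otherwise $\wild H$ and $H$ have the same sinks for
each $H \in W$, and so
\[
	(V \cup \wild W)/a = V/a \cup \wild(W/a).
\]
The claim follows by induction on the number of steps.
\end{IEEEproof}

For example, suppose that the labels of $G$ are distinct or that $G$ is serial.
Then $V$ and $W$ above are singletons, so an episode with $d$ prefixes leads to
$O(d^2)$ families. A serial episode with $n$ nodes takes $O(n^2K)$ operations.

\section{Markov Chains and Overlapping Windows}
\label{sec:ext}

Propositions~\ref{prop:pad} and~\ref{prop:last} hold for individual sequences,
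so they have uses beyond Theorem~\ref{thm:main}. We give two.

Markov chains are mentioned as future work in~\cite{tatti09}. Suppose that the
first symbol has distribution $\pi$ and that $b$ is followed by $a$ with
probability $p(a \mid b)$. Let $C_k(X; a)$ be the probability that a sequence of
length $k$ covers $X$ and ends in $a$. By Proposition~\ref{prop:last},
$C_1(X; a)$ is $\pi(a)$ if $\eps \in X/a$ and $0$ otherwise, and for $k \geq 2$
\[
	C_k(X; a) = \sum_{b \in \Sigma} p(a \mid b)\, C_{k - 1}(X/a; b).
\]
With $C_k(X) = \sum_a C_k(X; a)$, Eq.~\ref{eq:main} holds unchanged.

The variance of the test in~\cite{tatti09} contains covariance terms, which are
estimated there by simulation. They are determined by the values $w_k(G)$ and by
the probabilities that two given sub-windows of a sequence $s$ of length
$L = 2K - 1$ are both minimal windows of $G$. We can compute these exactly. For
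a sub-window $s[i, j]$, add $i - 1$ wildcards at the front and $L - j$ at the
back of every member of $\set{G}$ and of $G^\circ$, and call the resulting
families $X$ and $Y$. Repeated use of Proposition~\ref{prop:pad} gives
\[
	m(s[i, j]; G) = c(s; X) - c(s; Y).
\]
Let $X'$ and $Y'$ be the families of the second sub-window. We multiply the two
differences and expand each product by the rule
$c(s; A)\,c(s; B) = c(s; A) + c(s; B) - c(s; A \cup B)$. The terms without a
union cancel, and the joint probability is
\[
\begin{split}
	& C_L(X \cup Y') + C_L(Y \cup X') \\
	& \qquad - C_L(X \cup X') - C_L(Y \cup Y').
\end{split}
\]
Each term is given by Eq.~\ref{eq:rec}. The bound of
Proposition~\ref{prop:cost} is not claimed for either extension.

\section{Related Work}
\label{sec:related}

The result that we have reproved is due to Tatti~\cite{tatti09}. The original
proof builds three machines and relies on two structural properties, simplicity
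and monotonicity. It takes five propositions, two lemmas, and two corollaries.
Our operation $X/a$ is taken from that paper, with wildcards added, and it is a
right-hand version of Brzozowski's derivative~\cite{brzozowski64}.
Proposition~\ref{prop:last} and Eq.~\ref{eq:rec} are direct forms of the
coverage computation given there. Proposition~\ref{prop:pad} replaces the whole
co-coverage construction and its verification.

The closest work, and the simplest earlier treatment of general episodes that we
know, is the follow-up paper~\cite{tatti14}, which computes the mean and the
variance of an exponentially weighted window length. It makes two copies of the
coverage machine and lets one of them read an arbitrary symbol at the source
and the other at the sink. Our wildcards are the counterparts of these edges,
and similar edges already appear in~\cite{tatti09}. The argument
in~\cite{tatti14} also needs a greedy walk, the join of the two copies, and a
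set of accepting pairs, each with its own proposition. Our contribution is to
put the wildcards into the episode and to treat the two padded copies as one
family. Minimality then becomes an instance of the coverage problem, and these
further steps are not needed.

Coverage probabilities for windows of fixed size were studied by Gwadera,
Atallah, and Szpankowski for independent symbols~\cite{gwadera05a} and for
Markov chains~\cite{gwadera05b}. The same authors considered the probability of
covering at least one member of a set of serial episodes~\cite{atallah04}.
Eq.~\ref{eq:main} shows that minimal windows reduce to a problem of this kind.
A recurrence for coverage is also used in~\cite{tatti15}. Ao et al.~\cite{ao18}
compute the expected number of minimal windows of a serial episode by tracking
lists of active automata.

In formal language theory, the minimal windows form the minimal generator of a
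two-sided ideal. It is standard to describe this generator as the ideal with all
proper extensions of its words removed~\cite{brzozowski13}, and Eq.~\ref{eq:pad}
expresses that description with episodes. It is also standard that the
probabilities of a regular language obey a linear recurrence~\cite{flajolet09}.
One could derive a recurrence from these facts through the subset and product
constructions for automata. Our proof does not rely on any of them.

\section{Discussion and Conclusions}
\label{sec:concl}

We have derived the length distribution of minimal windows from two facts. A
covering window fails to be minimal exactly when it covers a padded episode,
and the last symbol of a window is either unused or used by a sink. The first
fact gives a subtraction and the second a recurrence.

The gain is in the proof and in the description of the algorithm. We do not
claim a better worst-case running time, and the number of families need not be
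polynomial in the size of the episode. Indeed, Section~\ref{sec:cost} shows that
the pairs of states used in the earlier constructions are still present, as the
families $V \cup \wild W$. The recurrence now generates them by itself, and
their correctness needs no separate argument.

\end{document}
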